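# Which Missing-Data Patterns Identify a Generative Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

When no record is complete, a generative imputation model has to be assembled from the blocks of features that are seen together. Ma and Zhang argued that blocks covering the features suffice if any $k$ decoder outputs determine the latent variable. We determine how much overlap is needed for such decoders, assuming mild topological regularity and known Gaussian noise.

With a regular identifiable-VAE prior, and missingness that depends on the latent variable through unknown positive probabilities, a family of patterns identifies every model if and only if each pattern has at least $k$ features and the co-observation graph is $k$-connected.

Without an auxiliary variable, suitable patterns of $k\ge2$ features still identify the joint law when data are missing at random and the latent law has full support. When the latent dimension equals $k$, this is sharp: $k-1$ features do not suffice, and latent-dependent missingness raises the threshold to $k+1$. In that dimension, deciding whether a design identifies under missingness at random is coNP-hard.

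## 1 Introduction

Surveys, educational tests and recommender systems rarely produce a complete record. Each record shows one *pattern* of features, and imputation requires the joint law of features that may never appear together.

Ma and Zhang [1] address this with GINA, a variational autoencoder (VAE) whose prior depends on an observed auxiliary variable. Their Assumption A5 asks that every $k$ outputs of the decoder determine the latent variable (they write $D_0$ for $k$). Their Assumption A3 asks that the observed patterns, each containing such a set of outputs, cover the features. They identify the model on each block and then combine the blocks.

Each block, however, fixes the latent space only up to a symmetry, and different blocks can choose different symmetries. We ask which families of patterns force a single choice, and how small the patterns can be. The decoders we allow are nonparametric and need not be smooth or generic. Under the standing assumptions of Section 2, we make three contributions.

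- **The exact replacement for the covering condition.** With an auxiliary prior and latent-dependent missingness, a design identifies every model if and only if all patterns have at least $k$ features and the co-observation graph is $k$-connected (Section 3).
- **Sharp limits without an auxiliary variable.** For data missing at random and $k\ge2$, a design of $2(D-k)+1$ patterns of size $k$ identifies the law of all $D$ features. For latent dimension $k$, we prove matching lower bounds on pattern size and characterize a natural family of designs exactly (Sections 4.1 and 4.2).
- **Identification under model mismatch.** Suppose every $k$ outputs of the true decoder give a homeomorphism of $\mathbb R^k$ and have a positive density. Then the same design excludes every other law of the noise-free data, of any latent dimension (Section 4.3).

## 2 Backgrounds

### 2.1 Problem setting

**Basic notation.** Fix integers $1\le H\le k<D$ and let $I=\{1,\dots,D\}$. The complete data are
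$$X=f(Z)+\varepsilon,\qquad Z\mid U=u\ \sim\ \mu_u .$$
Here $f:\mathbb R^H\to\mathbb R^D$ is the decoder and $U\in\mathcal U$ is always observed. The noise $\varepsilon\sim N(0,\sigma^2I_D)$ is independent of $(Z,U)$, and $\sigma>0$ is known. We write $f_A=(f_d)_{d\in A}$, and $g_\#\nu$ for the image of a measure $\nu$ under a map $g$.

The random set of observed features is $O$. The *design* $\mathcal A$ is the family of patterns that $O$ takes with positive probability. The *observed law* is the law of $(O,X_O)$ given $U=u$, for all $u$. The *co-observation graph* $\Gamma(\mathcal A)$ joins two features when some pattern contains both. It is *$k$-connected* if it remains connected after deleting any set of at most $k-1$ features.

**Assumption B1 (decoder).** For every $B\subset I$ with $|B|=k$, the map $f_B$ is a homeomorphism onto its image. This image consists of all points at which its closure is locally homeomorphic to $\mathbb R^H$.

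This is A5 of [1] with a regularity condition that lets us recover an image from its closure. It holds whenever each $f_B$ is continuous, injective and proper, so it holds for every ReLU or leaky-ReLU network satisfying A5. For $H=k$, it also holds when each $f_B$ is continuous and injective with image equal to the interior of its closure.

**Assumption B2 (auxiliary prior).** The density of $\mu_u$ is proportional to
$$\prod_{i=1}^H Q_i(z_i)\exp\langle T_i(z_i),\zeta_i(u)\rangle,\qquad Q_i>0 .$$
Each $T_i:\mathbb R\to\mathbb R^K$ is continuous, is constant on no open interval, and has a nonempty bounded level set. The vectors $\zeta(u)-\zeta(u_0)$ span $\mathbb R^{HK}$. All of $K,Q,T,\zeta$ are unknown.

This is the identifiable-VAE prior [2] used by GINA, with regularity conditions on $T_i$ that Gaussian priors satisfy.

**Data setting L (latent-dependent, missing not at random).** We have $P(O=A\mid Z,X,U)=\pi_A(Z)$, with unknown measurable $\pi_A>0$ for each $A\in\mathcal A$.

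**Data setting M (missing at random).** We have $P(O=A\mid Z,X,U)=\pi_A(X_A,U)$, with unknown $\pi_A$. Each $A\in\mathcal A$ has positive probability for every $u$.

Both settings allow dependent missingness indicators, and both include data missing completely at random (MCAR).

**Definition 2.1.** A design *identifies* a model class in a data setting if any two models in the class that have this design and the same observed law also have the same law of $X$ given $U$.

### 2.2 Challenges in combining patterns

**Self-masking must be restricted.** Take any model with $\sigma=1$. Always reveal features $1,\dots,D-1$, and reveal feature $D$ with probability $s(b\varepsilon_D-b^2/2)$, where $s$ is the logistic function. The standard normal density $\varphi$ satisfies
$$\varphi(e)\,s(be-b^2/2)=\varphi(e-b)\,s(b^2/2-be).$$
So replacing $f_D$ by $f_D+b$, and the response probability at each $(x,z)$ by its complement, leaves the observed law unchanged. This is the normal–logistic ambiguity of Miao, Ding and Geng [3]. It shows that Proposition 1 of [1] cannot hold for unrestricted mechanisms depending on $(X,Z)$. The proof given there sums over masks that hide the features being identified.

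**A cover is not enough.** Let $H=k$ and $D=2k$. Take $X=(Z,\pm MZ)+\varepsilon$, with $M$ generic and independent $Z_i\mid u\sim N(0,v_i(u))$. Reveal the first half if $|Z_1|<1$ and the second half otherwise. For suitable variances each half is an identifiable VAE, and both patterns have positive probability given any $X$. Yet the two signs give the same observed law and opposite imputations. Blockwise identification up to equivalence, as used in Appendix F of [1], therefore does not imply joint identification.

## 3 Establishing the exact condition with an auxiliary variable

**Proposition 1 (necessary and sufficient conditions).** Let $|\mathcal U|\ge H+1$, and consider the class of models satisfying B1 and B2.

1. In setting L, a design identifies the class if and only if every pattern has at least $k$ features and $\Gamma(\mathcal A)$ is $k$-connected. In that case the joint law of $(X,O)$ given $U$ is identified.
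2. In setting M, a design whose patterns all have at least $k$ features identifies the class if and only if $\Gamma(\mathcal A)$ is $k$-connected.

Whenever the stated condition fails, there is a counterexample whose true model is linear, Gaussian and MCAR.

See Appendix B for the proof. The auxiliary variable reduces the ambiguity within each pattern to reflections of latent coordinates. If some patterns reflect a coordinate and others do not, the features shared by the two groups cannot distinguish certain latent points. By B1 there are fewer than $k$ such features.

**Remark: practical implications.** The condition can be checked in polynomial time. If all patterns have size $k$, each feature must occur in at least two of them, so at least $2D/k$ patterns are needed. This is attained when $k\ge2$ and $2D/k$ is an integer larger than $k$. Take a $k$-regular, $k$-edge-connected graph with $D$ edges, use its edges as features, and use the edges at each vertex as a pattern. Then $\Gamma$ is its line graph, which is $k$-connected.

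**Remark: injective statistics.** Proposition 1 concerns the whole class. If the true $T_i$ are all injective, no reflections exist. The proof then shows that any cover by patterns of size at least $k$ identifies that model.

## 4 Relaxing the auxiliary-prior assumption (B2)

We now remove $U$. Let $\mathcal N$ be the class of models satisfying B1 whose latent law $\mu$ is any probability measure with full support. A single pattern now leaves undetermined every homeomorphism that preserves $\mu$. For a Gaussian $\mu$ with $H\ge2$, these form an infinite-dimensional group.

### 4.1 Sufficient conditions

**Definition 4.1.** A *splitting* of $\mathcal A$ is a family of proper subsets of $I$, called blocks, each coloured red or blue, such that:

- every pattern with at least $k$ features lies in a block;
- distinct blocks of the same colour share fewer than $k-1$ features;
- blocks of different colours share fewer than $k$ features.

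For $k\ge2$, fix a set $B_0=C\cup\{a,b\}$ of size $k$, with $|C|=k-2$. The *triangle design* is
$$\mathcal A_\triangle=\{B_0\}\cup\{\,C\cup\{a,d\},\ C\cup\{b,d\}:d\notin B_0\,\}.$$
It has $2(D-k)+1$ patterns, each of size $k$.

**Proposition 2 (identification without an auxiliary variable).** In setting M, every design with no splitting identifies $\mathcal N$. For $k\ge2$, this includes every design containing $\mathcal A_\triangle$.

See Appendix C for the proof. Its main step shows that an overlap of $k-1$ features reduces the ambiguity between two patterns to one bit, the orientation. Among three patterns, two must have the same bit.

### 4.2 Necessary conditions

A connected graph is *S-composite* if its vertices can be given distinct labels $(\alpha_d,\beta_d)$ such that adjacent vertices agree in one coordinate and neither coordinate is constant. Equivalently, it is a nontrivial subgraph of a Cartesian product of graphs. Otherwise it is *S-prime*. Hellmuth [4] proved that recognizing S-prime graphs is coNP-complete.

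**Proposition 3 (exact criterion for pair designs).** Let $H=k\ge2$ and $|C|=k-2$, and let $G$ be a connected graph on $I\setminus C$. In setting M, the design
$$\{C\cup\{d,e\}:de\text{ is an edge of }G\}$$
identifies $\mathcal N$ if and only if $G$ is S-prime. For each fixed $k$, deciding whether such a design identifies $\mathcal N$ is therefore coNP-complete.

The counterexamples in Appendix D are linear and Gaussian. So a design of this form identifies all nonlinear models as soon as it identifies the linear Gaussian ones.

**Remark: what the auxiliary variable adds.** Take $H=k=2$ and the four-cycle design $\{12,23,34,41\}$. With B2 it identifies even in setting L. Without B2 it fails even for MCAR data.

**Remark: random designs.** For generic real labels, the placements $\beta_d\pm\alpha_d$ of an S-composite graph on the line are injective and noncongruent, with equal edge lengths. With high probability, the random graph process has no such pair of placements once its minimum degree reaches two [5, Theorem 1.2]. So randomly added pairs identify $\mathcal N$, with high probability as $D\to\infty$, once every feature outside $C$ has been used twice.

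**Proposition 4 (lower bounds on pattern size).** Let $H=k$.

1. Take any model in $\mathcal N$ whose decoder is real-analytic on some ball on which $\mu$ has a density bounded away from zero. There is an infinite-dimensional family of models in $\mathcal N$ with distinct laws of $X$ and the same marginals as this model on every set of at most $k-1$ features.
2. In setting L, a design that identifies $\mathcal N$ must satisfy
$$\sum_{A\in\mathcal A}\max(|A|-k,0)\ge D-k .$$
The design $\{B_0\cup\{d\}:d\notin B_0\}$, for any $B_0$ of size $k$, attains equality and identifies $\mathcal N$.

See Appendix E for the proof. Part 1 applies to every ReLU or tanh network in $\mathcal N$ with a Gaussian prior. For $H=k\ge2$, the least pattern size that can identify $\mathcal N$ is thus exactly $k$ in setting M and exactly $k+1$ in setting L.

### 4.3 Identification under data–model mismatch

A fitted VAE often has more latent dimensions than the truth and need not satisfy B1. The next result allows for this.

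**Proposition 5 (uniqueness among all laws).** Let $H=k\ge2$. Suppose that $f_B$ is a homeomorphism onto $\mathbb R^k$ whenever $|B|=k$, and that $f_{B_0}(Z)$ has an everywhere positive density. Then the law of $f(Z)$ is the only probability law on $\mathbb R^D$ with its marginals on the patterns of $\mathcal A_\triangle$.

Consequently, in setting M with a design containing $\mathcal A_\triangle$, any model with the same Gaussian noise and the same observed law has the correct law of $X$.

See Appendix F for the proof.

## 5 Related works

For data missing not at random, Nabi, Bhattacharya and Shpitser [6] give graphical criteria for identification. Xie, Xue and Wang [7] study deep latent models without auxiliary variables, under a conditional no-self-censoring assumption. Both require complete cases. The approach of [8] can work without complete cases by using conditional independences among the features. Our results use the geometry of the decoder instead.

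For linear models, Bishop and Yu [9] complete positive semidefinite matrices from overlapping blocks. Pimentel-Alarcón, Boston and Nowak [10] characterize sampling patterns for low-rank completion, and the count in Proposition 4(2) is the one familiar from that setting.

Our counterexamples adapt two ideas from rigidity theory. Reflection across a small separator appears in Hendrickson [11]. The link between S-prime graphs and reconstruction on the line is due to Garamvölgyi [12]. The new part of Propositions 1 and 3 is that these obstructions, together with undersized patterns, are the only ones for nonlinear decoders.

Likelihood ratios across auxiliary values are the tool of Khemakhem et al. [2]. Xi and Bloem-Reddy [13] describe indeterminacies as measure-preserving maps. Matzkin [14] identifies functions of known monotonicity from conditional quantiles, whereas Proposition 2 assumes no monotonicity and allows $H<k$. The cut-and-paste step in Lemma 3 comes from Brown and Kister's work on fixed-point sets [15]. Appendix F uses the identity that expresses trivariate Kendall's tau through its bivariate versions [16].

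## 6 Conclusion

For latent-dependent missingness and regular GINA models, the covering condition should be replaced by $k$-connectivity and a minimum pattern size of $k$. Neither requirement can be weakened for the whole class. For data missing at random and $k\ge2$, patterns of size $k$ suffice even without an auxiliary variable.

We have not determined whether the splitting criterion is necessary for arbitrary designs with $k\ge3$. Our results concern population laws with known Gaussian noise, and we give no estimation rates.

## References

1. C. Ma and C. Zhang. Identifiable generative models for missing not at random data imputation. NeurIPS, 2021. Also European patent application 21191394.2.
2. I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. AISTATS, 2020.
3. W. Miao, P. Ding and Z. Geng. Identifiability of normal and normal mixture models with nonignorable missing data. *JASA* 111, 2016.
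4. M. Hellmuth. On the complexity of recognizing S-composite and S-prime graphs. arXiv:1205.0991.
5. R. Montgomery, R. Nenadov, J. Portier and T. Szabó. Global rigidity of random graphs in $\mathbb R$. arXiv:2401.10803.
6. R. Nabi, R. Bhattacharya and I. Shpitser. Full law identification in graphical models of missing data: completeness results. ICML, 2020.
7. H. Xie, F. Xue and X. Wang. Identifiable deep latent variable models for MNAR data. arXiv:2603.24771.
8. Recursive equations for imputation of missing not at random data with sparse pattern support. arXiv:2507.16107.
9. W. Bishop and B. Yu. Deterministic symmetric positive semidefinite matrix completion. NeurIPS, 2014.
10. D. Pimentel-Alarcón, N. Boston and R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.* 10, 2016.
11. B. Hendrickson. Conditions for unique graph realizations. *SIAM J. Comput.* 21, 1992.
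12. D. Garamvölgyi. Global rigidity of (quasi-)injective frameworks on the line. *Discrete Math.* 345, 2022.
13. Q. Xi and B. Bloem-Reddy. Indeterminacy in generative models: characterization and strong identifiability. AISTATS, 2023.
14. R. Matzkin. Nonparametric estimation of nonadditive random functions. *Econometrica* 71, 2003.
15. M. Brown and J. Kister. Invariance of complementary domains of a fixed point set. *Proc. AMS* 91, 1984.
16. R. Nelsen. Nonparametric measures of multivariate association. In *Distributions with Fixed Marginals and Related Topics*, 1996.
17. R. Gill, M. van der Laan and J. Robins. Coarsening at random: characterizations, conjectures, counter-examples. First Seattle Symposium in Biostatistics, 1997.
18. J. McConnell and J. Robson. *Noncommutative Noetherian Rings*. AMS, 2001.

## Appendix A: From observed laws to latent maps

Primes denote a second model with the same design and observed law.

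**Lemma 1.** For every $A\in\mathcal A$ and every $u$,
$$\text{in L:}\quad (f_A)_\#(\pi_A\mu_u)=(f'_A)_\#(\pi'_A\mu'_u);\qquad\quad \text{in M:}\quad (f_A)_\#\mu_u=(f'_A)_\#\mu'_u .$$
Neither B1 nor B2 is needed.

*Proof.* In L, the sub-probability law of $X_A$ on $\{O=A\}$ is $(f_A)_\#(\pi_A\mu_u)$ convolved with a Gaussian. Gaussian convolution is injective.

In M we use a standard uniqueness argument (compare [17]). Fix $u$. The densities $p_A,p'_A$ of $X_A$ are positive and real-analytic. Put $q_A=\pi_Ap_A=\pi'_Ap'_A$. Since $X$ has a positive density, $\sum_A\pi_A(x_A,u)=1$ for Lebesgue-almost every $x$. Integrating against the second model gives $\sum_A\int q_A\,p'_A/p_A=1$. The same holds with the models exchanged, so
$$\sum_A\int q_A\Big(\frac{p'_A}{p_A}+\frac{p_A}{p'_A}-2\Big)=0 .$$
The integrands are nonnegative. Hence $p_A=p'_A$ on a set of positive measure, and everywhere by analyticity. Now deconvolve. ∎

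**Lemma 2.** Let $f,f'$ satisfy B1 and let $|A|\ge k$. Suppose $\nu,\nu'$ are finite measures with full support and $(f_A)_\#\nu=(f'_A)_\#\nu'$. Then there is a unique map $\psi_A:\mathbb R^H\to\mathbb R^H$ with $f'_A\circ\psi_A=f_A$. It is a homeomorphism, and $(\psi_A)_\#\nu=\nu'$.

*Proof.* Choose $B\subset A$ of size $k$. The images of $f_B$ and $f'_B$ have the same closure, namely the support of the common image measure. By B1 the images coincide. So $\psi_A=(f'_B)^{-1}\circ f_B$ is a homeomorphism carrying $\nu$ to $\nu'$.

The $\sigma$-compact set $f'_A(\mathbb R^H)$ carries $(f_A)_\#\nu$. For $\nu$-almost every $z$ we therefore have $f_A(z)=f'_A(z')$ for some $z'$, and the coordinates in $B$ force $z'=\psi_A(z)$. Full support and continuity extend the identity to all $z$. Uniqueness follows from injectivity of $f'_A$. ∎

## Appendix B: Proof of Proposition 1

### B.1 Sufficiency

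**Step 1: the maps preserve the sufficient statistics.** Fix a pattern $A$. Put $\nu_u=\pi_A\mu_u$ in L and $\nu_u=\mu_u$ in M. Lemmas 1 and 2 give a homeomorphism $\psi_A$ carrying $\nu_u$ to $\nu'_u$. By uniqueness it does not depend on $u$.

Let $\ell_u=d\mu_u/d\mu_{u_0}$, which is continuous by B2. We have $\nu_u=\ell_u\nu_{u_0}$ and $\nu'_u=\ell'_u\nu'_{u_0}$. Hence $\ell'_u\circ\psi_A=\ell_u$ almost everywhere, and so everywhere.

Fix a pattern $A_1$ and set $\tau_A=\psi_{A_1}^{-1}\circ\psi_A$. Then $\ell_u\circ\tau_A=\ell_u$ for all $u$. Up to an additive constant, $\log\ell_u=\langle\zeta(u)-\zeta(u_0),T\rangle$. The spanning condition gives
$$T_i(\tau_A(z)_i)=T_i(z_i)\qquad\text{for all }z\text{ and }i .$$

**Step 2: the maps are coordinate reflections.** On a hyperplane $\{z_i=c\}$, the continuous function $\tau_A(z)_i$ takes values in one level set of $T_i$. That set contains no open interval, so the function is constant. Thus $\tau_A$ acts coordinatewise, in coordinate $i$ by a homeomorphism $h$ of $\mathbb R$ with $T_i\circ h=T_i$.

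Any increasing such $h$ is the identity. To see this, note that $h$ fixes the maximum of a nonempty compact level set. Any component of its set of non-fixed points therefore has a finite endpoint $e$. Every point of that component converges to $e$ under forward or backward iteration. Then $T_i$ is constant on the component, contrary to B2.

It follows that there is at most one decreasing such $h$, which we call $r_i$. Let $m_i$ be its unique fixed point, and put $m_i=0$ if $r_i$ does not exist.

**Step 3: a reflection produces a small separator.** Suppose some $\tau_A$ uses $r_i$. Let $V_-$ be the union of the patterns whose maps use $r_i$. Let $V_+$ be the union of the remaining patterns, which include $A_1$.

Consider the line $\Lambda=\{z:z_j=m_j\text{ for all }j\ne i\}$. Each $\tau_A$ acts on $\Lambda$ as $r_i$ or as the identity, according to the group of $A$. With $\tilde f=f'\circ\psi_{A_1}$, we have $\tilde f_d\circ\tau_A=f_d$ for $d\in A$. So for $d\in V_+\cap V_-$,
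$$\tilde f_d=f_d=\tilde f_d\circ r_i\quad\text{on }\Lambda .$$
These $f_d$ are all invariant under $r_i$ on $\Lambda$, and B1 gives $|V_+\cap V_-|\le k-1$.

Both $V_+$ and $V_-$ have at least $k$ elements, and no edge joins $V_+\setminus V_-$ to a feature outside $V_+$. Deleting $V_+\cap V_-$ therefore disconnects $\Gamma$, a contradiction.

**Step 4: conclusion.** All the $\psi_A$ equal one map $\psi$. The patterns cover $I$ because $\Gamma$ is connected, so $f'\circ\psi=f$. In M we have $\psi_\#\mu_u=\mu'_u$, so the laws of $X$ agree. In L we have $\psi_\#(\pi_A\mu_u)=\pi'_A\mu'_u$ for every $A$, so the laws of $(X,O)$ agree. ∎

### B.2 Necessity

Take independent $Z_i\mid u\sim N(0,v_i(u))$, with the differences of the vectors $(1/v_i(u))_i$ spanning $\mathbb R^H$. This satisfies B2. Use MCAR pattern probabilities $c_A>0$.

For a set $S$ with $|S|\le k-1$, let $M$ be a $D\times H$ matrix with $M_{d1}=0$ for $d\in S$ and generic other entries. Any $k$ rows include one outside $S$. That row can be specialized to $e_1$ and $H-1$ others to $e_2,\dots,e_H$, so generically the $k$ rows have rank $H$. Thus $f(z)=Mz$ satisfies B1.

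**A small separator.** Suppose $\Gamma$ is not $k$-connected. Write $I=S\sqcup V\sqcup W$, where $|S|\le k-1$, both $V$ and $W$ are nonempty, and each pattern lies in $S\cup V$ or in $S\cup W$. Form $M'$ by negating $M_{d1}$ for $d\in W$. Generically $M'$ also satisfies B1.

The two decoders agree on $S\cup V$. On $S\cup W$ they differ by $z_1\mapsto-z_1$, which preserves every $\mu_u$. So the observed laws agree. For $d\in V$ and $e\in W$, the covariances of $X_d$ and $X_e$ differ by $2M_{d1}M_{e1}v_1(u)\ne0$.

**A small pattern, in setting L.** Suppose $S\in\mathcal A$ has at most $k-1$ features. Keep the decoder $M$, put $\eta(z)=\tfrac12c_S\tanh z_1$, and define
$$\mu'_u=(1+\eta)\mu_u,\qquad \pi'_S=\frac{c_S+\eta}{1+\eta},\qquad \pi'_A=\frac{c_A}{1+\eta}\quad(A\ne S).$$
Since $\eta$ is odd, $\mu'_u$ is a probability law. It satisfies B2 with a modified $Q_1$. The $\pi'_A$ are positive and sum to one.

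For $A\ne S$ we have $\pi'_A\mu'_u=c_A\mu_u$. For $A=S$ the difference is $\eta\mu_u$, whose image under $f_S$ vanishes because $f_S$ does not involve $z_1$. So the observed laws agree. For $d\notin S$, the means of $X_d$ differ by $M_{d1}E[Z_1\eta(Z)\mid u]\ne0$. ∎

## Appendix C: Proof of Proposition 2

**Lemma 3.** Let $\tau$ be an orientation-preserving homeomorphism of $\mathbb R^H$ that preserves a probability measure $\mu$ with full support. Suppose a continuous $t:\mathbb R^H\to\mathbb R$ satisfies $t(\tau z)\ne t(z)$ whenever $\tau z\ne z$. Then $\tau$ is the identity.

*Proof.* Replacing $t$ by $\arctan t$, assume that $t$ is bounded. The open sets
$$W_+=\{t\circ\tau>t\},\qquad W_-=\{t\circ\tau<t\}$$
partition the set $W$ of non-fixed points, and $\tau W=W$. Suppose $W$ is nonempty.

Define $g=\tau$ on $W_+$ and $g=\mathrm{id}$ elsewhere. The boundary of $W_+$ consists of fixed points, so $g$ is continuous. It is proper because $g^{-1}(E)\subset E\cup\tau^{-1}(E)$. It therefore extends to the sphere $\mathbb R^H\cup\{\infty\}$ and has a degree $m$. This degree is the sum of the local degrees over any finite fibre.

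A point $y\in W$ has the preimage $\tau^{-1}y$ if $y\in\tau W_+$, the preimage $y$ if $y\in W_-$, and no others. Near each preimage, $g$ is $\tau$ or the identity, so the local degree is $+1$. Hence
$$\mathbf 1_{\tau W_+}+\mathbf 1_{W_-}=m\quad\text{on }W .$$
Integrating gives $\mu(W_+)+\mu(W_-)=m\,\mu(W)$, so $m=1$. Therefore $\tau W_+=W_+$, and then $\tau W_-=W_-$.

Invariance of $\mu$ now gives $\int_{W_\pm}(t\circ\tau-t)\,d\mu=0$. The integrand has a strict sign on each set, so both sets are null. They are open, hence empty, a contradiction. ∎

*Proof of Proposition 2.* Suppose two models in $\mathcal N$ have the same observed law but different laws of $X$. For each pattern with at least $k$ features, Lemmas 1 and 2 give a homeomorphism $\psi_A$ carrying $\mu$ to $\mu'$. To each distinct map $\psi$ obtained in this way, assign the block
$$S(\psi)=\{d:f'_d\circ\psi=f_d\}.$$
Colour it red if $\psi$ preserves orientation and blue otherwise. We have $A\subset S(\psi_A)$. No block equals $I$, since the laws of $X$ differ.

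Take two of these maps $\psi\ne\chi$, and let $J=S(\psi)\cap S(\chi)$. The map $\tau=\chi^{-1}\circ\psi$ is not the identity, preserves $\mu$, and satisfies $f_J\circ\tau=f_J$. By B1, $|J|\le k-1$.

Suppose $|J|=k-1$ and the colours agree. Then $\tau$ preserves orientation. For $d\notin J$, injectivity of $f_{J\cup\{d\}}$ shows that $f_d(\tau z)\ne f_d(z)$ whenever $\tau z\ne z$. Lemma 3 gives $\tau=\mathrm{id}$, a contradiction. So the blocks form a splitting, which proves the first assertion.

Now suppose a design containing $\mathcal A_\triangle$ has a splitting, and fix $d\notin B_0$. Two of the patterns $C\cup\{a,b\}$, $C\cup\{a,d\}$, $C\cup\{b,d\}$ lie in blocks of the same colour. They share $k-1$ features, so they lie in one block, which contains $B_0\cup\{d\}$. As $d$ varies, these blocks all contain $B_0$ and so coincide. The common block is $I$, a contradiction. ∎

## Appendix D: Proof of Proposition 3

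**Failure implies S-composite.** If the design does not identify $\mathcal N$, Proposition 2 gives a splitting. Discard the blocks that contain no pattern, and remove $C$ from the rest. Blocks of the same colour are now disjoint, and blocks of different colours share at most one vertex.

Complete each colour class to a partition of $I\setminus C$ by adding singletons. Label each vertex by its red part and its blue part. The labels are distinct, and adjacent vertices agree in one coordinate. Neither coordinate is constant, because the blocks are proper subsets. So $G$ is S-composite.

**S-composite implies failure.** Assign generic real values to the distinct labels in each coordinate, and put $\theta^\pm_d=\beta_d\pm\alpha_d$. For each sign these angles are distinct modulo $\pi$. Let $Z=(Z_C,Y_1,Y_2)$ be standard Gaussian in $\mathbb R^k$. Define $f^\pm_C(Z)=Z_C$ and
$$f^\pm_d(Z)=Y_1\cos\theta^\pm_d+Y_2\sin\theta^\pm_d+\langle w_d,Z_C\rangle\qquad(d\notin C).$$

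Any $k$ rows include two, say $d$ and $e$, outside $C$. Set $w_d=w_e=0$, and let the other chosen vectors $w$ complete the chosen rows from $C$ to the standard basis of $\mathbb R^{k-2}$. The determinant is then $\sin(\theta^\pm_d-\theta^\pm_e)\ne0$, up to sign. So both decoders satisfy B1 for generic $w$.

The covariance matrices of the two centred Gaussian models can differ only at pairs $d,e\notin C$, where the difference is
$$\cos(\theta^+_d-\theta^+_e)-\cos(\theta^-_d-\theta^-_e)=-2\sin(\alpha_d-\alpha_e)\sin(\beta_d-\beta_e).$$
This vanishes on edges, so the observed laws agree under a common MCAR mechanism.

Some two labels differ in both coordinates, since points of a grid that pairwise share a row or column all lie in one row or one column. For that pair the difference is nonzero, so the laws of $X$ differ. The complexity statement follows from [4]. ∎

## Appendix E: Proof of Proposition 4

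**Part 1.** Let $\mathbb K$ be the fraction field of the real-analytic functions on the ball. The ring $\mathbb K[\partial_1,\dots,\partial_k]$ of differential operators is a right Noetherian domain. In such a ring, finitely many nonzero elements have a nonzero common right multiple [18, Chapters 1–2].

For each $J\subset I$ of size $k-1$, choose a nonzero $\xi_J\in\mathbb K^k$ with $\xi_J\cdot\nabla f_d=0$ for all $d\in J$. This is possible because there are $k-1$ linear equations in $k$ unknowns. Let $L_J\phi=\operatorname{div}(\phi\,\xi_J)$. Choose a nonzero operator $L$ and operators $N_J$ with $L=L_JN_J$ for all $J$. Shrink the ball so that all their coefficients are analytic on it.

Let $\phi$ be smooth with compact support in this ball, and put $\rho=L\phi$. For every smooth $\chi$, integration by parts gives
$$\int\rho\,(\chi\circ f_J)\,dz=-\int(N_J\phi)\ \xi_J\cdot\nabla(\chi\circ f_J)\,dz=0 .$$
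So $(f_J)_\#(\rho\,dz)=0$, and in particular $\int\rho=0$. For small $|t|$, the measure $\mu+t\rho\,dz$ is a probability law with full support that gives the same $(k-1)$-feature marginals as $\mu$.

The operator $L$ has analytic coefficients, so it vanishes on no sub-ball. Disjoint sub-balls therefore give infinitely many linearly independent $\rho$. Distinct latent laws give distinct laws of $X$, because $f$ and Gaussian convolution are injective.

**Part 2.** Take $f(z)=Mz$ with $M$ a generic $D\times k$ matrix, a standard Gaussian $Z$, and MCAR probabilities $c_A$. The conditions $h_A\in\operatorname{range}M_A$, for $A\in\mathcal A$, impose at most $\sum_A\max(|A|-k,0)$ linear constraints on $h\in\mathbb R^D$. If this number is less than $D-k$, some solution $h$ lies outside $\operatorname{range}M$.

Write $h_A=M_At_A$, and let $\lambda_A$ be the law of $Z-t_A$. Define
$$f'(z)=Mz+h,\qquad \mu'=\sum_Ac_A\lambda_A,\qquad \pi'_A=c_A\frac{d\lambda_A}{d\mu'}>0 .$$
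Since $f'_A(Z-t_A)=M_AZ$, the observed laws agree. The noise-free data lie on disjoint affine subspaces in the two models, so the laws of $X$ differ.

For the design $\{B_0\cup\{d\}\}$, every map $\psi_A$ of Lemma 2 equals $\psi=(f'_{B_0})^{-1}\circ f_{B_0}$. Hence $f'\circ\psi=f$. Summing $\psi_\#(\pi_A\mu)=\pi'_A\mu'$ over $A$ gives $\psi_\#\mu=\mu'$. ∎

## Appendix F: Proof of Proposition 5

Let $P$ be the law of $f(Z)$, and let $P'$ have the same marginals on $\mathcal A_\triangle$. Fix $d\notin B_0$ and write $f_d=g\circ f_{B_0}$, with $g$ continuous on $\mathbb R^k$.

Since $f_{C\cup\{b,d\}}$ is injective, $g$ is strictly monotone in $x_a$ when the other arguments are fixed. By continuity, the direction does not depend on those arguments. The same holds for $x_b$. After reversing the signs of these coordinates if necessary, $g$ is strictly decreasing in both.

For each $c$, choose a version $\kappa_c$ of the conditional law of coordinates $(a,b)$ under $P$, given that the coordinates in $C$ equal $c$. We may take each $\kappa_c$ to have an everywhere positive density. Given $y\in\mathbb R^D$, draw $(s_a,s_b)\sim\kappa_{y_C}$ and set
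$$s_d=g(y_C,s_a,s_b),\qquad \omega_j=\mathbf 1[s_j>y_j],\qquad \Delta(y)=\Pr(\omega_a=\omega_b=\omega_d).$$

We claim that $\Delta(y)=0$ if and only if $y_d=g(y_{B_0})$.

- If equality holds, monotonicity rules out three ones. It allows three zeros only on the null event $(s_a,s_b)=(y_a,y_b)$.
- If $y_d<g(y_{B_0})$, all $(s_a,s_b)$ slightly above $(y_a,y_b)$ give three ones.
- If $y_d>g(y_{B_0})$, all $(s_a,s_b)$ slightly below $(y_a,y_b)$ give three zeros.

Any three bits satisfy
$$2\cdot\mathbf 1[\omega_a=\omega_b=\omega_d]=\mathbf 1[\omega_a=\omega_b]+\mathbf 1[\omega_a=\omega_d]+\mathbf 1[\omega_b=\omega_d]-1 .$$
So $\Delta$ is a sum of bounded measurable functions of $y_{C\cup\{a,b\}}$, $y_{C\cup\{a,d\}}$ and $y_{C\cup\{b,d\}}$. Therefore $\int\Delta\,dP'=\int\Delta\,dP=0$.

Since $\Delta\ge0$, we get $y_d=g(y_{B_0})$ for $P'$-almost every $y$. This holds for each $d\notin B_0$, and the two laws agree on $B_0$. Hence $P'=P$. The statement about setting M follows from Lemma 1. ∎
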